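\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Short proofs for stable partitions\\ in additively separable hedonic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coalitions of autonomous agents can only be expected to last if they are stable. We give a short proof of the theorem of Aziz, Brandt, and Seedig that a contractually individually stable partition of an additively separable hedonic game can be computed in polynomial time. Valuations are arbitrary and, as in the original theorem, there are no constraints on coalition sizes. If every player is liked by someone, the grand coalition is stable. Otherwise, we remove a player whom nobody likes, solve the smaller game, and let him join the best coalition that accepts him. For $n$ players this takes $O(n^2)$ arithmetic operations. We also give short proofs of the hardness results in the same paper: deciding non-emptiness of the core or the strict core is strongly NP-hard for symmetric preferences, and verifying whether the grand coalition is in the contractual strict core or Pareto optimal is coNP-complete for valuations given in binary.
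\end{abstract}

\section{Introduction}

Much of coalitional game theory asks how a group should share what it earns. \emph{Hedonic games} ask which groups will form when each player cares only about who is in his own group. The model goes back to \citet{DrGr80}, and its standard stability concepts were studied by \citet{BKS01} and \citet{BoJa02}. In \emph{additively separable hedonic games (ASHGs)}, every player assigns a number to every other player and evaluates a coalition by adding up these numbers.

Even in this class, stability is usually hard to achieve. \citet{SuDi10} showed that it is NP-hard to decide whether a Nash stable, individually stable, core stable, or strict core stable partition exists. For symmetric preferences, individually stable partitions exist, but finding one is PLS-complete \citep{GaSa15}. Existence for the core and the strict core is now known to be $\Sigma_2^p$-complete \citep{Woeg13,Pete15}.

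The notable exception is \emph{contractual individual stability (CIS)}, where a player may move only with the consent of both the coalition he leaves and the coalition he joins. CIS partitions always exist \citep{Ball04}, and the main algorithmic result of \citet{ABS10,ABS13} is that one can be found in polynomial time in every ASHG. Their algorithm builds coalitions greedily, and its analysis follows four kinds of players: leaders, helpers, needed players, and latecomers. The interaction between these is delicate. \citet{BDEG25} found a four-player game on which the algorithm fails. They gave an amended algorithm, which establishes the theorem and also accommodates an upper bound on coalition sizes.

In this paper, we prove the CIS theorem by an induction that removes a single player. There are no roles to keep track of, no player has to recruit others, and the induction hypothesis is just the stability of a smaller partition. The closest precursor we know is due to \citet[Theorem~10]{CCRS22}. For games with friends, enemies, and neutrals whose friendship graph is \emph{acyclic}, they obtain an individually stable partition by placing the players in reverse topological order. Our insertion step is of the same kind. What we add is the observation that, for CIS, acyclicity is not needed: when topological sorting gets stuck, the remaining players form a coalition that none of them is allowed to leave.

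The proof is given in Section~\ref{sec:cis} and uses no earlier result. Sections~\ref{sec:core} and~\ref{sec:csc} are independent of it and contain short proofs of the remaining theorems of \citet{ABS10}, which concern the core and strict core of symmetric games, the contractual strict core, and Pareto optimality.

\section{Preliminaries}

An ASHG consists of a set $N$ of $n$ players and values $v_i(j)$ for $i,j\in N$, with $v_i(i)=0$. In computational statements the values are rationals given in binary. For $S\subseteq N$, let $v_i(S)=\sum_{j\in S}v_i(j)$. This is the utility of $i$ in the coalition $S\cup\{i\}$. Preferences are \emph{symmetric} if $v_i(j)=v_j(i)$ for all $i,j$. We say that $i$ \emph{likes} $j$ if $v_i(j)>0$, and that a set $T$ \emph{accepts} $i$ if $v_j(i)\ge 0$ for all $j\in T$. The empty set accepts everyone.

For a partition $\pi$ of the players, $\pi(i)$ is the coalition containing $i$. A \emph{CIS deviation} is a move of a player $i$ from $S=\pi(i)$ to some $T\in\pi\cup\{\emptyset\}$ with $T\neq S$ such that
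\begin{enumerate}
\item[(a)] $v_i(T)>v_i(S)$,
\item[(b)] $T$ accepts $i$, and
\item[(c)] no member of $S$ likes $i$.
\end{enumerate}
Conditions (b) and (c) say that the move harms nobody in $T$ and nobody in $S$, respectively. We use the following solution concepts.

\begin{itemize}
\item A partition is \emph{contractually individually stable (CIS)} if it admits no CIS deviation.
\item A non-empty set $S$ \emph{strongly blocks} $\pi$ if $v_i(S)>v_i(\pi(i))$ for all $i\in S$. The \emph{core} consists of the partitions that no set strongly blocks.
\item A set $S$ \emph{weakly blocks} $\pi$ if $v_i(S)\ge v_i(\pi(i))$ for all $i\in S$, with at least one strict inequality. The \emph{strict core} consists of the partitions that no set weakly blocks.
\item A partition is in the \emph{contractual strict core (CSC)} if the departure of any weakly blocking set harms some player who stays behind.
\item A partition is \emph{Pareto optimal} if no partition is better for some player and worse for none.
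\end{itemize}

By definition, the strict core is contained in the core, and every Pareto optimal partition is in the CSC.

\section{Contractual individual stability}
\label{sec:cis}

Every CIS deviation increases the sum of utilities, which explains why CIS partitions exist but gives no polynomial bound on the time needed to reach one. Algorithm~\ref{alg:cis} does not perform deviations at all. It exploits the fact that a player whom nobody likes cannot make any coalition more attractive to the others.

\begin{algorithm}[ht]
\caption{$\textsc{Cis}(R)$}
\label{alg:cis}
\textbf{Input:} a set of players $R\subseteq N$.\\
\textbf{Output:} a CIS partition of the game restricted to $R$.
\begin{algorithmic}[1]
\IF{every player in $R$ is liked by some player in $R$}
\RETURN $\{R\}$ (the empty partition if $R=\emptyset$)
\ENDIF
\STATE $a\leftarrow$ a player in $R$ whom no player in $R$ likes
\STATE $\pi'\leftarrow \textsc{Cis}(R\setminus\{a\})$
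\STATE $A\leftarrow$ a set maximizing $v_a(A)$ among the sets in $\pi'\cup\{\emptyset\}$ that accept $a$
\RETURN $(\pi'\setminus\{A\})\cup\{A\cup\{a\}\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:cis}
For every ASHG, a CIS partition can be computed in polynomial time, using $O(n^2)$ arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
We show by induction on $|R|$ that $\textsc{Cis}(R)$ returns a CIS partition of $R$. The theorem is the case $R=N$.

\paragraph{Base case} Suppose that every player in $R$ is liked by some player in $R$, which includes the case $R=\emptyset$. Then all players are placed in one coalition, and (c) fails for each of them.

\paragraph{Induction step} Otherwise, let $a$, $\pi'$, and $A$ be as in the algorithm, and let $\pi$ be the output. By induction, $\pi'$ is CIS. Player $a$ has no deviation from $\pi$, since he chose a best set among those that accept him.

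Suppose that a player $i\ne a$ has a CIS deviation from $S=\pi(i)$ to $T$. We have $v_i(a)\le 0$ because nobody likes $a$. If $a\in S$, then even $v_i(a)=0$, because $i\in A$ and $A$ accepts $a$. Hence
\[
v_i(T\setminus\{a\})\;\ge\; v_i(T)\;>\;v_i(S)\;=\;v_i(S\setminus\{a\}).
\]
Conditions (b) and (c) remain true when $T$ and $S$ are replaced by subsets. So the move of $i$ from $S\setminus\{a\}=\pi'(i)$ to $T\setminus\{a\}\in\pi'\cup\{\emptyset\}$ is a CIS deviation from $\pi'$, a contradiction.

\paragraph{Running time} For each player, keep count of how many players in $R$ like him. The counts are initialized in $O(n^2)$ steps. In each of the at most $n+1$ calls, it takes $O(n)$ steps to look for $a$, to update the counts, and, as the coalitions of $\pi'$ are disjoint, to find $A$. Apart from the counts, every number computed is a sum of at most $n$ input values, so the bit complexity is polynomial as well.
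\end{proof}

\begin{example}
The game of \citet[Example~A.1]{BDEG25} has four players, whose non-zero values are
\[
v_1(2)=v_1(4)=-1,\quad v_3(1)=3,\quad v_3(2)=v_3(4)=2,\quad v_4(2)=1.
\]
The algorithm of \citet{ABS10} may return $\{\{1,3\},\{2,4\}\}$, from which player~$3$ deviates. Algorithm~\ref{alg:cis} can remove the players in the order $3,1,4,2$. Then $2$ starts a coalition, $4$ joins him, and $1$ stays alone. Player $3$ now chooses last and joins $\{2,4\}$, which gives the CIS partition $\{\{1\},\{2,3,4\}\}$.
\end{example}

\section{Core and strict core}
\label{sec:core}

For the core and the strict core of symmetric games, \citet{ABS10} adapt a six-player game of \citet{BKS01} whose core is empty, and give one of its players an outside option. They use one copy of this game for each element of an exact cover instance. We keep their idea and, with smaller weights, their gadget, but we need only one copy. The outside option is a clique, encoded as in the reduction of \citet[Theorem~14]{IgEl16} for the strict core of games on stars. The following problem is NP-complete \citep{GaJo79}.

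\medskip\noindent
\textbf{Name}: \textsc{Clique}\\
\textbf{Instance}: A graph $(V,E)$ and an integer $k$ with $2\le k\le |V|$.\\
\textbf{Question}: Does the graph have a clique of size $k$?

\begin{theorem}\label{th:core}
For ASHGs with symmetric preferences, it is strongly NP-hard to decide whether the core is non-empty, and likewise whether the strict core is non-empty.
\end{theorem}

\begin{proof}
Given an instance of \textsc{Clique}, let $\alpha=14/(2k-1)$, so that $(k-1)\alpha<7<k\alpha$. The players are the vertices in $V$ together with $x_i$ and $y_i$ for $i\in\{0,1,2\}$, where indices are taken modulo $3$. The symmetric values are
\begin{itemize}
\item $v_{x_i}(x_{i+1})=2$, $v_{y_i}(x_i)=4$, and $v_{y_i}(x_{i+1})=3$ for all $i$;
\item $v_{y_0}(u)=\alpha$ for $u\in V$, and $v_u(w)=-\alpha/(k-1)$ for $\{u,w\}\in E$; and
\item $-M$ for all other pairs, where $M=12+5|V|$.
\end{itemize}
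Multiplying by $(k-1)(2k-1)$ turns all values into polynomially bounded integers.

Call a coalition \emph{feasible} if all of its members have non-negative utility, and let $T_i=\{x_i,y_i,x_{i+1}\}$. Since $M$ exceeds the sum of any player's positive values, a feasible coalition contains no pair of value $-M$. It is therefore a subset of some $T_i$, a subset of $\{x_0,x_1,x_2\}$, a single vertex, or a set $\{y_0\}\cup K$ for a non-empty clique $K$. In the last case each vertex in $K$ gets $\alpha(k-|K|)/(k-1)$, so $|K|\le k$. This yields two facts about feasible coalitions.
\begin{enumerate}
\item[(1)] Player $x_i$ gets $6$ in $T_i$, $5$ in $T_{i-1}$, and at most $4$ elsewhere.
\item[(2)] Player $y_i$ gets $7$ in $T_i$ and less elsewhere, with one exception: if $K$ is a clique of size $k$, then $\{y_0\}\cup K$ gives $k\alpha>7$ to $y_0$ and $0$ to each vertex in $K$.
\end{enumerate}

Assume that there is no clique of size $k$, and suppose that $\pi$ is in the core. All coalitions of $\pi$ are feasible, as otherwise a singleton would block. Any two of the triples $T_i$ intersect, so there is an $i$ such that neither $T_i$ nor $T_{i+1}$ belongs to $\pi$. By (1) and (2), in $\pi$ the players $x_i$, $y_i$, and $x_{i+1}$ get less than $6$, $7$, and $5$, respectively. So $T_i$ strongly blocks $\pi$. Hence the core, and with it the strict core, is empty.

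Now assume that $K$ is a clique of size $k$. Let $\pi$ consist of $\{y_0\}\cup K$, $T_2$, $\{x_1,y_1\}$, and the remaining vertices as singletons. These coalitions are feasible, and every vertex gets $0$. Let $S$ be a coalition in which no member is worse off than in $\pi$. Then $S$ is feasible, and we check that no member is better off.
\begin{itemize}
\item If $y_0\in S$, then by (2) $S$ consists of $y_0$ and a clique of size $k$, and all its members get the same as in $\pi$.
\item If $S$ contains $x_2$ or $y_2$, then $S=T_2\in\pi$ by (1) or (2).
\item Otherwise $S$ is a single vertex or a subset of $\{x_0,x_1,y_1\}$. Player $x_0$ gets $5$ in $\pi$, so $x_0\notin S$ by (1). Nobody gains in a single vertex or in a subset of $\{x_1,y_1\}$.
\end{itemize}
Thus $\pi$ is in the strict core, and therefore in the core.
\end{proof}

\section{Contractual strict core and Pareto optimality}
\label{sec:csc}

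As in \citet{ABS10}, we let two players divide the weights of an instance of the following NP-complete problem \citep{GaJo79}. A slightly larger penalty between these two players makes the other two special players of that reduction unnecessary, and removes its case distinction.

\medskip\noindent
\textbf{Name}: \textsc{Partition}\\
\textbf{Instance}: Positive integers $a_1,\dots,a_k$ with even sum $2B$.\\
\textbf{Question}: Is there a set $I\subseteq\{1,\dots,k\}$ with $\sum_{i\in I}a_i=B$?

\begin{theorem}\label{th:csc}
For ASHGs with values given in binary, it is coNP-complete to verify whether $\{N\}$ is in the CSC, and likewise whether $\{N\}$ is Pareto optimal.
\end{theorem}

\begin{proof}
Both problems are in coNP, with a deviating coalition or an improving partition as the certificate. For hardness, let $N=\{x_1,x_2,z_1,\dots,z_k\}$. Set $v_{x_1}(z_i)=v_{x_2}(z_i)=a_i$ and $v_{x_1}(x_2)=v_{x_2}(x_1)=-B-\frac12$, and let all other values be $0$. Each $z_i$ always gets $0$. Players $x_1$ and $x_2$ get $B-\frac12$ in $N$, and no more than that in any coalition containing both.

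If $\sum_{i\in I}a_i=B$, then the departure of $\{x_1\}\cup\{z_i\mid i\in I\}$ raises the utilities of $x_1$ and $x_2$ to $B$. So $\{N\}$ is neither in the CSC nor Pareto optimal.

Conversely, if $\{N\}$ is not in the CSC, then it is not Pareto optimal. If it is not Pareto optimal, then an improving partition must separate $x_1$ from $x_2$. Their utilities are then integers, so each is at least $B$. They come from disjoint sets of weights whose total is at most $2B$, so each equals $B$.
\end{proof}

\section{Conclusion and Discussion}

We showed that a CIS partition of any ASHG can be found by removing players whom nobody likes, keeping the rest together, and reinserting the removed players in reverse order. We also shortened the reductions of \citet{ABS10} for the core, the strict core, the CSC, and Pareto optimality.

The base case of Algorithm~\ref{alg:cis} is responsible for two limitations. First, the coalition formed there can be large, so our proof does not yield the extension of \citet{BDEG25} to bounded coalition sizes. Secondly, its members may have negative utility. The question of \citet{ABS10} whether an individually rational CIS partition can be computed efficiently is therefore not answered here.

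\end{document}
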